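\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cH{{\mathcal H}}
\def\1{{\bf 1}}
\def\uZ{\underline{\theta}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Exact generalization exponents]
{Exact generalization exponents for overparametrized deep ReLU networks with weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the rate at which the test error of an overparametrized deep ReLU network decays with the sample size $n$, when all layers are trained to a zero loss minimizer of least norm. The result holds for each individual data distribution with subgaussian tails and high dimensional inputs, with no assumption on how the labels depend on the inputs. If networks with $L$ hidden layers and squared parameter norm $T$ approximate the labels with error $T^{-a}$, then the test error is $n^{-a/(a+L+1)}$ up to logarithms, for all widths of at least $4n$. No choice of the weight decay parameter improves the exponent. For Gaussian inputs with spectrum $j^{-\alpha}$, we identify the exponent for every linear target. For power law targets we obtain $\beta/(\alpha+qL)$ whenever this is less than one, where $\beta$ measures the decay of the target and $q\in[0,1]$ the growth of its rank. In this family, the rate is architecture independent exactly when $q=0$.
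\end{abstract}
\maketitle

\section{Introduction and main results}

We study ReLU networks with $L\geq1$ hidden layers of finite widths $M_1,\dots,M_L$. Inputs lie in $\ell^2$ and outputs in $\R^Q$, where $1\leq Q\leq\infty$ and $\R^\infty:=\ell^2$. With $x^{(0)}=x$, and with $\sigma(t)=\max\{t,0\}$ acting componentwise, let
\begin{equation}
x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\quad(1\leq\ell\leq L),
\qquad
f_{\uZ}(x)=W_{L+1}x^{(L)}+b_{L+1}.
\end{equation}
The parameter vector has squared norm $|\uZ|^2=\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$, where $\|\cdot\|_F$ is the Frobenius norm. The training set consists of $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)$ with law $\mu$, and
\begin{equation}
\cE^{train}_{\uZ}:=\frac1n\sum_{i=1}^n|f_{\uZ}(x_i)-y_i|^2,
\qquad
\cE^{test}_{\uZ}:=\E|f_{\uZ}(x)-y|^2 .
\end{equation}

Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite{BCCEM} call a network strongly overparametrized when the input dimension is at least $n$; here this holds for every $n$. They exhibit a zero loss minimizer whose test error has an upper bound independent of widths and depth. They also note that zero loss minimizers are not unique, and that training often selects parameters of small norm. We determine the test error under this selection, and thereby the extent to which it is architecture independent.

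For $\lambda>0$, a {\em trained network} $\uZ_*$ is a global minimizer of $\cE^{train}_{\uZ}+\lambda|\uZ|^2$ in the given architecture. For $\lambda=0$, it is a zero loss minimizer of least norm. Projecting onto the spans of the training inputs and labels makes both problems finite dimensional. Hence minimizers exist, provided in the second case that zero loss is attainable.

\begin{definition}\label{def-adm}
Let $(x',y')$ be an independent copy of $(x,y)$. The law $\mu$ is {\em admissible} if
\begin{enumerate}
\item $\E\exp(c(|x|^2+|y|^2))<\infty$ for some $c>0$;
\item there is $\kappa>0$ such that for all large integers $k$, some orthogonal projector $P_k$ of rank at most $k^\kappa$ satisfies $\Prob(|P_k(x-x')|\leq k^{-\kappa})\leq e^{-k}$.
\end{enumerate}
\end{definition}

The second condition says that the inputs are high dimensional. The basic example is
\begin{equation}\label{eq-gauss}
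x=\Sigma^{1/2}\xi,\qquad \Sigma={\rm diag}(j^{-\alpha})_{j\geq1},\qquad\alpha>1,
\end{equation}
with independent standard Gaussians $\xi_j$. To check it, project onto the first $k$ coordinates, take $\kappa>\max\{1,\alpha/2\}$, and bound the density of each coordinate. By conditioning, the same estimate holds for an arbitrary random input to which an independent, arbitrarily small positive multiple of \eqref{eq-gauss} has been added.

Throughout, $c,C>0$ are constants that may change from line to line. They may depend on $\mu$ and $L$, but not on $n$, $\lambda$ or the widths. We always take $n$ sufficiently large in terms of $\mu$ and $L$.

\subsection{A priori bound}
Our first result bounds the norm needed to fit arbitrary values at the training inputs.

\begin{proposition}\label{prop-mem}
Let $\mu$ be admissible. With probability at least $1-1/n$, the following holds. For all $r_1,\dots,r_n\in\R^Q$, there is a network with $L$ hidden layers of widths at most $2n+2$ such that $f_{\uZ}(x_i)=r_i$ for all $i$, and
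\begin{equation}\label{eq-mem}
|\uZ|^2\leq\Big(\sum_{i=1}^n|r_i|^2\Big)^{\frac1{L+1}}\log^Cn .
\end{equation}
\end{proposition}

\subsubsection{Remarks}
The output dimension does not enter \eqref{eq-mem}. As in \cite{BCCEM}, zero loss is obtained from a generalized inverse. Here it is placed in the output layer, while the earlier layers carry only a short code that identifies the training point.

\subsection{Two-sided generalization bound}
We define the {\em approximation function}
\begin{equation}
\cA_L(T):=\inf\big\{\cE^{test}_{\uZ}\;\big|\;|\uZ|^2\leq T\big\},
\end{equation}
where the infimum runs over networks with $L$ hidden layers of arbitrary widths. It is non-increasing in $T$, and involves neither a sample nor a training procedure. The {\em critical norm} is
\begin{equation}\label{eq-crit}
T(n,\lambda):=\min\Big\{T\in\{1,2,4,8,\dots\}\;\Big|\;\cA_L(T)\leq\lambda T+\frac{T^{L+1}}n\Big\}.
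\end{equation}

\begin{theorem}\label{thm-main}
Let $\mu$ be admissible. With probability at least $1-4/n$, the following holds simultaneously for all $\lambda\geq0$ and all widths $M_1,\dots,M_L\geq4n$. Zero loss is attainable, and with $T=T(n,\lambda)$, every trained network satisfies
\begin{equation}\label{eq-main}
\cA_L(T\log^Cn)\;\leq\;\cE^{test}_{\uZ_*}\;\leq\;\Big(\lambda T+\frac{T^{L+1}}n\Big)\log^Cn .
\end{equation}
If $T\geq2$, the right hand side is at most $2^{L+1}\cA_L(T/2)\log^Cn$.
\end{theorem}

Thus the test error is the approximation function evaluated at the critical norm, up to logarithms in its argument and in its value. This determines the rate without any regularity assumption on $\cA_L$. Set
\begin{equation}\label{eq-aL}
a_L:=\liminf_{T\to\infty}\frac{-\log\cA_L(T)}{\log T}\;\in[0,\infty].
\end{equation}
For each $n$, choose any widths $M_\ell\geq4n$, and any trained network with $\lambda=0$ depending measurably on the sample. The {\em generalization exponent}, capped at one, is
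\begin{equation}
\gamma_L:=\sup\big\{\gamma\leq1\;\big|\;\Prob(\cE^{test}_{\uZ_*}\leq n^{-\gamma})\to1\text{ as }n\to\infty\big\}.
\end{equation}

\begin{theorem}\label{thm-exp}
For every admissible $\mu$ and every $L\geq1$,
\begin{equation}\label{eq-exp}
\gamma_L=\frac{a_L}{a_L+L+1},
\end{equation}
with $\gamma_L=1$ if $a_L=\infty$. The exponent does not increase if $\lambda\geq0$ is chosen depending on $n$ and on the data. If \eqref{eq-aL} is a finite limit, then for $\lambda=0$ we have $\cE^{test}_{\uZ_*}=n^{-\gamma_L+o(1)}$ with probability tending to one. Moreover:
\begin{enumerate}
\item If $Q<\infty$, then $\gamma_1\leq\gamma_2\leq\gamma_3\leq\cdots$.
\item If $\Prob(|y-y'|^2\leq k^{-\beta})\leq e^{-k}$ for some $\beta>0$ and all large $k$, then $\gamma_L\leq\beta/(L+1)$ for all $L$.
\end{enumerate}
\end{theorem}

\subsubsection{Remarks}
The lower bound in \eqref{eq-main} holds for the given $\mu$, and not only for the worst member of a class. Consequently, \eqref{eq-exp} is also an inverse theorem: a learning rate $n^{-\gamma}$ with $0<\gamma<1$ forces $\cA_L(T)\leq T^{-(L+1)\gamma/(1-\gamma)+o(1)}$.

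The exponent never depends on the widths. For labels of fixed finite dimension, additional layers never lower it. For high dimensional labels as in (2), it tends to zero with the depth, whatever the relation between $x$ and $y$.

The proof of Theorem \ref{thm-main} uses minimality only up to a constant factor. In particular, the case $\lambda=0$ extends to all zero loss minimizers whose norm is within a fixed factor of the least one.

\subsection{Explicit exponents for Gaussian inputs}
We now let $x$ be given by \eqref{eq-gauss}. A {\em linear target} is a label $y=G\xi$, where $G:\ell^2\to\R^Q$ is any Hilbert--Schmidt operator. We write $s_1(A)\geq s_2(A)\geq\cdots$ for singular values, and set
\begin{equation}
\cA^{lin}_L(T):=\inf\Big\{\|G-A\Sigma^{1/2}\|_F^2\;\Big|\;{\rm rank}(A)<\infty,\ \sum_js_j(A)^{\frac2{L+1}}\leq T\Big\}.
\end{equation}

\begin{theorem}\label{thm-lin}
For every linear target and every $N>0$, there is a constant $C_N$, depending only on $N,L,\alpha$, such that for all $T\geq2$,
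\begin{align}
\cA_L(2(L+1)T)&\leq\cA_L^{lin}(T),\label{eq-lin-1}\\
\cA_L^{lin}(C_NT\log^2T)&\leq C_N\big(\cA_L(T)+T^{-N}\big)\log^2T.\label{eq-lin-2}
\end{align}
Hence $a_L$ in \eqref{eq-exp} may be computed from $\cA_L^{lin}$ in place of $\cA_L$.
\end{theorem}

For power law targets, we obtain the whole learning curve in closed form. Let $I_r:=\{j\in\mathbb N\,|\,2^r\leq j<2^{r+1}\}$ for $r\geq0$, and let $(e_i)$ be the standard basis of $\R^Q$.

\begin{theorem}\label{thm-power}
Let $x$ be given by \eqref{eq-gauss}, let $\beta>0$, and consider one of the following labels.
\begin{enumerate}
\item For some $q\in[0,1]$, the map $\pi$ takes $2^{\lfloor qr\rfloor}$ values on each $I_r$, all equally often, and
\[
y=\sum_{j\geq1}j^{-\frac{1+\beta}2}\,\xi_j\,e_{\pi(j)},
\qquad\gamma:=\frac{\beta}{\alpha+qL}.
\]
\item The label is scalar, and
\[
y=\sum_{j\geq1}j^{-\frac{1+\beta}2}\big(|\xi_j|-\E|\xi_j|\big),
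\qquad\gamma:=\frac{\beta}{\alpha+1}.
\]
\end{enumerate}
Assume $\gamma<1$. With probability at least $1-4/n$, for all $\lambda\in[0,1]$ and all widths $M_\ell\geq4n$, every trained network satisfies
\begin{equation}\label{eq-power}
\log^{-C}n\;\leq\;\frac{\cE^{test}_{\uZ_*}}{n^{-\gamma}+\lambda^{(L+1)\gamma/(1+L\gamma)}}\;\leq\;\log^Cn .
\end{equation}
\end{theorem}

\subsubsection{Remarks}
The choice $\pi\equiv1$ gives $q=0$ and a scalar linear label. Its exponent $\beta/\alpha$ is the same at every depth, and so is the exponent of the nonlinear label (2). For these targets, the true rate is architecture independent.

The choice $\pi(j)=j$ gives $q=1$. Taking $\beta=\alpha-1$, we find that the identity map $y=x$ is learned at the rate
\[
n^{-\frac{\alpha-1}{\alpha+L}},
\]
up to logarithms. Here every additional layer lowers the exponent.

\section{Comparison with earlier bounds}

\subsection{Upper bounds}
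The bound in \cite{BCCEM} is deterministic and permits different training and test distributions, which ours does not. It is expressed through a Chamfer distance from the test set to the training set, and includes the distance to the nearest training label. For labels as in Theorem \ref{thm-exp}(2), the square of that distance is at least $c\log^{-\beta}n$ with high probability. The Chamfer bound then decays at most polylogarithmically, while the test error can decay polynomially.

Width independent bounds in terms of Frobenius norms are known, see \cite{GRS}, and \cite{HFRP} for a recent application to compositional targets. The statistical part of our upper bound combines \cite{GRS} with the fast rates of \cite{SST}. Theorem \ref{thm-exp} shows that the resulting exponent, when it is less than one, is attained for every admissible distribution. Minimax results such as \cite{SH} concern the worst case over a class of targets instead.

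\subsection{Lower bounds}
The closest earlier work is that of Parkinson, Ongie, Willett, Shamir and Srebro \cite{POWSS}. They bound the norm of the trained network by that of an explicit interpolant, and conclude that it cannot approximate the target. This separates polynomial from exponential sample complexity, for scalar networks with two hidden layers and with one. They also show that polynomial learnability is preserved when the second hidden layer is added. We use their comparison principle. To obtain exact exponents, we interpolate only the residual of a best approximant, at a cost that matches the bound of \cite{GRS} at every depth. For Gaussian linear regression, such a splitting into a comparator and an interpolated residual appears in \cite{KZSS}. Direct and inverse problems for minimum norm interpolation in weighted variation spaces are studied in \cite{LSZ}.

Memorization with total weight of order $\sqrt n$ by shallow networks goes back to \cite{BELM}. Our construction also uses random Fourier features \cite{RR}, and the idea from \cite{Jac,TVS} of passing through a low dimensional bottleneck and spreading the scale over all layers.

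The quantity $\sum_js_j(A)^{2/(L+1)}$ is, up to the factor $L+1$, the cost of $A$ in a deep linear network \cite{DKS}. Jacot \cite{Jac} bounds the same quantity for the Jacobians of a ReLU network, and shows that very deep minimizers underestimate the rank of the target. The Jacobian bound does not directly give \eqref{eq-lin-2}, because for $L\geq2$ it is not preserved under averaging. We use covering numbers of the range of the network instead.

\subsection{Scaling laws}
Power law learning curves are widely observed \cite{Kap}. Their exponents have been derived for kernel regression \cite{CD,CLKZ}, and, by a heuristic extension of state evolution, for shallow diagonal and quadratic networks with weight decay \cite{Def}. Training time exponents for deep linear networks are found in \cite{WKT}. We know of no earlier matching bounds for individual distributions and fully trained ReLU networks of arbitrary depth.

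The minimizer in \cite{BCCEM} is built from the least norm {\em linear} interpolant. For the scalar linear label of Theorem \ref{thm-power}, the exponent found for that interpolant in \cite{CLKZ} is $\beta$. It exceeds the exponent $\beta/\alpha$ of the least norm network.

\subsection{Scope of the results}
\begin{itemize}
\item We treat global minimizers, and make no claim that gradient descent finds them.
\item If $a_L=\infty$, we obtain $\cE^{test}_{\uZ_*}\leq n^{-1+o(1)}$, but do not determine rates faster than this.
\item Label noise of fixed variance is allowed, but gives $a_L=0$. We do not determine the excess risk above the noise level.
\item The depth is arbitrary but fixed, and the logarithmic factors are not optimized.
\end{itemize}

\appendix

\section{Proof of Proposition \ref{prop-mem}}

In all proofs, $D:=L+1$ and $\bar x:=(x,1)$. We write $u\lessapprox v$ for $u\leq v\log^Cn$, and $u\asymp v$ for $cv\leq u\leq Cv$.

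We begin with three elementary facts. First, a function of the form
\begin{equation}\label{eq-hom}
f(x)=A_D\,\sigma(A_{D-1}\cdots\sigma(A_1\bar x))
\end{equation}
equals $f_{\uZ}$ for a network with the same widths and
\begin{equation}\label{eq-bal}
|\uZ|^2=D\prod_{\ell=1}^D\|A_\ell\|_F^{2/D}.
\end{equation}
Indeed, by homogeneity of $\sigma$, we may rescale the $A_\ell$ to have equal norms. Second, adding a constant neuron to each hidden layer brings any $f_{\uZ}$ to the form \eqref{eq-hom}, with $\|A_\ell\|_F^2\leq1+|\uZ|^2$. Third, placing two networks side by side realizes $f_{\uZ}\pm f_{\uZ'}$. The widths add, and the squared norm is at most $2|\uZ|^2+2|\uZ'|^2$.

\medskip\noindent{\em Step 1: Short codes.}
Let $k=\lceil3\log n\rceil$, and regard $E:=k^\kappa P_k$ as a map to $\R^d$ with $d\leq k^\kappa$. Put $\zeta_i:=Ex_i$ and $R_0:=k^{\kappa+1}$. By Definition \ref{def-adm} and a union bound, with probability at least $1-1/n$,
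\[
|\zeta_i|\leq R_0\quad\text{for all }i,\qquad|\zeta_i-\zeta_j|\geq1\quad\text{for all }i\neq j.
\]
We fix such a sample.

\medskip\noindent{\em Step 2: Well conditioned features.}
Let $\omega\in\R^d$ be centered Gaussian with covariance $2\log(4n)$ times the identity. For $i\neq j$,
\[
\E e^{{\rm i}\omega\cdot(\zeta_i-\zeta_j)}=(4n)^{-|\zeta_i-\zeta_j|^2}\leq\frac1{4n}.
\]
Hence $\E|\sum_jv_je^{{\rm i}\omega\cdot\zeta_j}|^2\geq\frac34$ for each unit vector $v\in\R^n$, and the integrand is at most $n$. Choose $1\leq\Omega\lessapprox1$ with $\Prob(|\omega|>\Omega)\leq\frac1{4n}$, and from now on condition $\omega$ on $|\omega|\leq\Omega$. Then
\begin{equation}\label{eq-four}
\E\Big|\sum_jv_je^{{\rm i}\omega\cdot\zeta_j}\Big|^2\geq\frac12 .
\end{equation}
Let $R:=\Omega R_0$, let $t$ be independent and uniform on $[-2R,2R]$, and define
\[
\psi(\omega,t):=\big(\sigma(\omega\cdot\zeta_j-t)\big)_{j=1}^n\in\R^n.
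\]
There is a smooth function $\chi$ supported in $(-2R,2R)$, with $\chi(u)=e^{{\rm i}u}$ for $|u|\leq R$ and $|\chi''|\leq C$. Taylor's formula gives
\[
e^{{\rm i}\omega\cdot\zeta_j}=\int_{-2R}^{2R}\chi''(u)\,\sigma(\omega\cdot\zeta_j-u)\,du .
\]
Inserting this in \eqref{eq-four} and using Cauchy--Schwarz, we get $\frac12\leq CR^2\,\E(v\cdot\psi)^2$. That is, $\E\psi\psi^T\succeq cR^{-2}$.

\medskip\noindent{\em Step 3: Selection of neurons.}
We use \cite[Theorem 3.1]{BSS} in the following form. If $S=\sum_\nu u_\nu u_\nu^T$ is a finite sum with $u_\nu\in\R^p$, then there are weights $w_\nu\geq0$, at most $2p$ of them nonzero, with $S\preceq\sum_\nu w_\nu u_\nu u_\nu^T\preceq34S$.

The vector $\bar\psi=(\psi,1)$ ranges over a compact set. So $S:=\E\bar\psi\bar\psi^T$ is a finite convex combination of values of $\bar\psi\bar\psi^T$. We apply the theorem with $p=n+1$, and read off the upper left block and the last diagonal entry. This yields at most $2n+2$ triples $(\omega_\nu,t_\nu,w_\nu)$ with $|\omega_\nu|\leq\Omega$, $|t_\nu|\leq2R$, $w_\nu>0$, and
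\begin{equation}\label{eq-bss}
\sum_\nu w_\nu\psi(\omega_\nu,t_\nu)\psi(\omega_\nu,t_\nu)^T\succeq cR^{-2},\qquad\sum_\nu w_\nu\leq34 .
\end{equation}

\medskip\noindent{\em Step 4: The network.}
Let $\1\in\R^d$ be the vector of ones, and define $A$ by $A\bar x=(Ex+R_0\1,1)$. All entries of $A\bar x_i$ are non-negative. Let $U$ have the rows
\[
\sqrt{w_\nu}\,\big(\omega_\nu,\;-t_\nu-R_0\,\omega_\nu\cdot\1\big).
\]
Then $\|A\|_F\lessapprox1$ and $\|U\|_F\lessapprox1$. Let $H$ be the matrix with columns $\sigma(UA\bar x_i)$. Since $H^TH$ is the first sum in \eqref{eq-bss}, the matrix
\[
V:=[r_1\cdots r_n]\,(H^TH)^{-1}H^T
\]
satisfies $VH=[r_1\cdots r_n]$ and $\|V\|_F^2\leq CR^2\sum_i|r_i|^2$.

In \eqref{eq-hom}, we take the matrices $UA,V$ if $L=1$. If $L\geq2$, we take $A$, then $L-2$ identity matrices of size $d+1\leq2n+2$, and then $U,V$. In both cases $f(x_i)=r_i$ for all $i$, and $\prod_\ell\|A_\ell\|_F^2\lessapprox\sum_i|r_i|^2$. Now \eqref{eq-bal} gives \eqref{eq-mem}.
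\qed

\section{Proof of Theorem \ref{thm-main}}

We need two lemmas. The first is a layerwise version of Maurey's sampling argument, compare \cite{Bar,BK}.

\begin{lemma}\label{lm-sample}
If $|\uZ|^2\leq T$ and $T\geq1$, there is a network $\uZ'$ with all widths equal to $n$ such that $|\uZ'|^2\leq T$ and $\E|f_{\uZ}(x)-f_{\uZ'}(x)|^2\leq CT^D/n$.
\end{lemma}

\begin{proof}
Fix a hidden layer $\ell$. Let $u_\nu$ be the rows of $(W_\ell,b_\ell)$ and $v_\nu$ the columns of $W_{\ell+1}$. Put $Z:=\sum_\nu(|u_\nu|^2+|v_\nu|^2)\leq T$; the case $Z=0$ is trivial. Replace the layer by $n$ neurons drawn independently with probabilities $p_\nu=(|u_\nu|^2+|v_\nu|^2)/Z$, multiplying both $u_\nu$ and $v_\nu$ by $(np_\nu)^{-1/2}$. Each new neuron contributes $Z/n$ to the squared norm, so the norm is unchanged.

For fixed $x$, the new value of $W_{\ell+1}x^{(\ell)}$ has the old value as its mean. Its variance is at most
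\[
\frac1n\sum_{\nu:\,p_\nu>0}\frac{|u_\nu|^2|v_\nu|^2}{p_\nu}\,|\bar x^{(\ell-1)}|^2\leq\frac{T^2}{n}(1+T)^{\ell-1}|\bar x|^2 .
\]
The remaining layers have Lipschitz constant at most $T^{(L-\ell)/2}$. Hence some draw changes the output by at most $CT^D/n$ in mean square. We do this for $\ell=1,\dots,L$ in turn, and use the triangle inequality.
\end{proof}

\begin{lemma}\label{lm-unif}
With probability at least $1-1/n$, all networks with $L$ hidden layers, of any widths, satisfy
\[
\E|f_{\uZ}(x)|^2\leq\frac2n\sum_{i=1}^n|f_{\uZ}(x_i)|^2+C(1+|\uZ|^2)^D\,\frac{\log^4n}n .
\]
\end{lemma}

\begin{proof}
Let $\cH$ consist of all scalar functions $h(z)=A_D\sigma(\cdots\sigma(A_1z))$ with $\|A_\ell\|_F\leq1$ for all $\ell$. They satisfy $|h(z)|\leq|z|$. We use two known results.

By \cite[Theorem 1]{GRS}, for any $n$ points with $|z_i|\leq\rho$ and independent random signs $\epsilon_i$,
\[
\E\sup_{h\in\cH}\frac1n\sum_i\epsilon_ih(z_i)\leq\mathfrak R:=\frac{(1+\sqrt{2D\log2})\,\rho}{\sqrt n}.
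\]
This bound does not depend on widths or input dimension, so it applies to all of $\cH$.

Next, consider a symmetric class of functions bounded by $\rho$, whose Rademacher complexity on any $n$ points is at most $\mathfrak R$. For independent copies $z_i$ of a random point $z$, \cite[Theorem 1]{SST} with the squared loss gives that, with probability at least $1-\delta$, all $h$ in the class satisfy
\[
\E h(z)^2\leq\frac2n\sum_ih(z_i)^2+C\Big(\mathfrak R^2\log^3n+\frac{\rho^2\log(1/\delta)}n\Big).
\]

We take $\delta=1/n$ and $z=\bar x\,1_{\{|\bar x|\leq\rho\}}$, where $\rho^2=C\log n$ is so large that $\E|\bar x|^21_{\{|\bar x|>\rho\}}\leq1/n$. Since $h(0)=0$, we obtain
\[
\E h(\bar x)^2\leq\frac2n\sum_ih(\bar x_i)^2+C\,\frac{\log^4n}n\qquad\text{for all }h\in\cH .
\]
By \eqref{eq-hom}, the $j$-th coordinate of $f_{\uZ}(x)$ equals $c_jh_j(\bar x)$, with $h_j\in\cH$ and $\sum_jc_j^2\leq(1+|\uZ|^2)^D$. We multiply by $c_j^2$ and sum over $j$.
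\end{proof}

We now prove the theorem. By Lemma \ref{lm-sample}, for each power of two $T\in[1,n]$ we may fix a network $\uZ_T$ of width $n$, not depending on the sample, such that
\[
|\uZ_T|^2\leq T,\qquad\cE^{test}_{\uZ_T}\leq2\cA_L(T)+CT^D/n .
\]
With probability at least $1-1/n$, all training points lie in the set $|x|^2+|y|^2\leq C\log n$. On this set, the loss of $\uZ_T$ is at most $CT^D\log n$. We apply Bernstein's inequality to the loss multiplied by the indicator of this set, and take a union bound over $T$. With probability at least $1-2/n$, we obtain for all these $T$ that
\[
\cE^{train}_{\uZ_T}\leq2\cE^{test}_{\uZ_T}+CT^D\,\frac{\log^2n}n .
\]
We work on the intersection of this event with those of Proposition \ref{prop-mem} and Lemma \ref{lm-unif}. It has probability at least $1-4/n$, and does not depend on $\lambda$ or on the widths.

Let $T=T(n,\lambda)$ and $\eta:=\lambda T+T^D/n$. Since $\cA_L\leq\E|y|^2$ and $D\geq2$, we have $T\leq n$. By \eqref{eq-crit},
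\begin{equation}\label{eq-comp}
\cE^{test}_{\uZ_T}+\cE^{train}_{\uZ_T}\lessapprox\eta .
\end{equation}

We compare $\uZ_*$ with two networks, both padded with zero neurons. The first is the sum of $f_{\uZ_T}$ and the network of Proposition \ref{prop-mem} for the residuals $r_i=y_i-f_{\uZ_T}(x_i)$. It has zero loss, and its widths are at most $3n+2\leq4n$. For every $\lambda\geq0$, the norm of $\uZ_*$ is at most that of any zero loss network. Hence
\begin{equation}\label{eq-first}
|\uZ_*|^2\lessapprox T+(n\eta)^{1/D}.
\end{equation}
The second is $\uZ_T$ itself, which gives
\begin{equation}\label{eq-second}
\cE^{train}_{\uZ_*}+\lambda|\uZ_*|^2\leq\cE^{train}_{\uZ_T}+\lambda T\lessapprox\eta .
\end{equation}
If $\lambda T\leq T^D/n$, then $n\eta\leq2T^D$ and we use \eqref{eq-first}. Otherwise $\eta\leq2\lambda T$ and we use \eqref{eq-second}. In both cases,
\begin{equation}\label{eq-norm}
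|\uZ_*|^2\lessapprox T .
\end{equation}
Since $\cE^{test}_{\uZ_*}\geq\cA_L(|\uZ_*|^2)$, this proves the lower bound in \eqref{eq-main}.

By \eqref{eq-norm}, the difference $f_{\uZ_*}-f_{\uZ_T}$ is a network of squared norm $\lessapprox T$. By \eqref{eq-comp} and \eqref{eq-second}, its mean square on the training inputs is $\lessapprox\eta$. Lemma \ref{lm-unif} therefore gives
\[
\E|f_{\uZ_*}(x)-f_{\uZ_T}(x)|^2\lessapprox\eta+T^D/n\leq2\eta .
\]
Together with \eqref{eq-comp}, this proves the upper bound. Finally, if $T\geq2$, then $T/2$ violates the inequality in \eqref{eq-crit}, so that $\cA_L(T/2)\geq2^{-D}\eta$.
\qed

\section{Proof of Theorem \ref{thm-exp}}

Let $-1<a<a_L$. Then $\cA_L(T)\leq T^{-a}$ for large $T$. Hence, for large $n$ and all $\lambda\geq0$,
\[
T(n,\lambda)\leq T(n,0)\leq2n^{1/(a+D)}.
\]
For $\lambda=0$, the upper bound in \eqref{eq-main} gives $\cE^{test}_{\uZ_*}\lessapprox n^{-a/(a+D)}$. Letting $a\uparrow a_L$ proves that $\gamma_L$ is at least the right hand side of \eqref{eq-exp}.

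For the converse, we may assume $a_L<\infty$. The lower bound in \eqref{eq-main} gives, with probability at least $1-4/n$ and for all $\lambda$ at once,
\begin{equation}\label{eq-inv}
\cE^{test}_{\uZ_*}\geq\cA_L(t_n),\qquad t_n:=2n^{1/(a+D)}\log^Cn .
\end{equation}
Suppose that $\Prob(\cE^{test}_{\uZ_*}\leq n^{-\gamma})\to1$ for some $\gamma>0$ and some rule for choosing $\lambda$. Then $\cA_L(t_n)\leq n^{-\gamma}$ for all large $n$. Since $\cA_L$ is monotone and $\log t_{n+1}/\log t_n\to1$, it follows that $a_L\geq\gamma(a+D)$. Letting $a\uparrow a_L$ gives $\gamma\leq a_L/(a_L+D)$. This proves \eqref{eq-exp} and the statement on $\lambda$.

If \eqref{eq-aL} is a finite limit, then $\cA_L(t_n)=n^{-a_L/(a+D)+o(1)}$. So \eqref{eq-inv} with $a\uparrow a_L$ gives $\cE^{test}_{\uZ_*}\geq n^{-\gamma_L+o(1)}$, which matches the upper bound.

To prove (1), write a network with $|\uZ|^2\leq T$ in the form \eqref{eq-hom}. The identity $f=\sigma(f)-\sigma(-f)$ adds one hidden layer, and multiplies $\prod_\ell\|A_\ell\|_F^2$ by $4Q$. By \eqref{eq-bal}, we get $\cA_{L+1}(CT^{D/(D+1)})\leq\cA_L(T)$ for $T\geq1$. So $a_L/(L+1)$ is non-decreasing in $L$, and hence so is $\gamma_L$.

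For (2), and again below, we cover the range of a network by balls. This is a nonlinear use of the multiplicativity of entropy numbers, see \cite{CS}.

\begin{lemma}\label{lm-cover}
Let $g$ be a composition of ReLU maps and of $m$ affine maps, whose linear parts satisfy $\|W\|_F^2\leq T$. For every integer $K\geq1$, the image under $g$ of a ball of radius $\rho$ is covered by $25^{mK}$ balls of radius $\rho\,(T/K)^{m/2}$.
\end{lemma}

\begin{proof}
Translations and $\sigma$ map each ball into a ball of the same radius. By induction and scaling, it suffices to treat one linear map $W$, with $\rho=T=1$. Let $p=2K$. We may assume that the target space has dimension at least $p$, by enlarging it and projecting the centers back at the end.

Since $s_j(W)\leq j^{-1/2}$, the image of the unit ball lies in the product of the ellipsoid $B\subset\R^p$ with semiaxes $j^{-1/2}$, $j\leq p$, and a ball of radius $p^{-1/2}$ in the orthogonal complement. The ellipsoid $B$ contains the centered ball of radius $p^{-1/2}$. So for a maximal $p^{-1/2}$-separated subset of $B$, the open balls of half that radius are disjoint and contained in $\frac32B$. Comparing volumes, this subset has at most
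\[
3^p\,(p^p/p!)^{1/2}\leq(9e)^K\leq25^K
\]
points. The balls of radius $\sqrt{2/p}=K^{-1/2}$ about them cover the image.
\end{proof}

In (2), we may assume $\beta<D$. Choose $\rho$ with $\Prob(|x|\leq\rho)\geq\frac34$. For large $T$, let $K=\lceil C_0T^{D/(D-\beta)}\rceil$, $k=10DK$ and $t=\frac14k^{-\beta/2}$. If $C_0$ is large enough, then $\rho(T/K)^{D/2}\leq t$.

Let $|\uZ|^2\leq T$. By Lemma \ref{lm-cover}, with probability at least $\frac34$, the point $f_{\uZ}(x)$ lies in a fixed union of $25^{DK}$ balls of radius $t$. Any ball $B$ of radius $2t$ satisfies
\[
\Prob(y\in B)^2\leq\Prob(|y-y'|\leq4t)\leq e^{-k}.
\]
So $y$ lies in one of the doubled balls with probability at most $(25e^{-5})^{DK}\leq\frac14$. Thus $|f_{\uZ}(x)-y|\geq t$ with probability at least $\frac12$, and $\cA_L(T)\geq t^2/2$. It follows that $a_L\leq\beta D/(D-\beta)$, and \eqref{eq-exp} gives $\gamma_L\leq\beta/D$.
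\qed

\section{Proof of Theorem \ref{thm-lin}}

The law of $(x,y)$ is admissible, because Gaussian vectors satisfy Definition \ref{def-adm}(1) by Fernique's theorem.

Let $A=USV^T$ be the singular value decomposition of a finite rank operator, and let $\Lambda=S^{1/D}$. The network with zero biases and
\[
W_1=\begin{bmatrix}\Lambda V^T\\-\Lambda V^T\end{bmatrix},\qquad
W_\ell=\begin{bmatrix}\Lambda&0\\0&\Lambda\end{bmatrix}\quad(2\leq\ell\leq L),\qquad
W_{L+1}=U\,[\Lambda\;\;{-\Lambda}]
\]
computes $Ax$. It has $|\uZ|^2=2D\sum_js_j(A)^{2/D}$ and test error $\|G-A\Sigma^{1/2}\|_F^2$. This proves \eqref{eq-lin-1}.

For \eqref{eq-lin-2}, let $G_r$ be obtained from $G$ by setting all columns outside $I_r$ to zero.

\begin{lemma}\label{lm-alt}
Let $|\uZ|^2\leq T$ and $\varepsilon^2:=\cE^{test}_{\uZ}$. For all $r\geq0$ and $1\leq K\leq2^r$,
\begin{equation}\label{eq-alt}
s_K(G_r)^2\leq C\,2^{-r\alpha}(T/K)^{D}\qquad\text{or}\qquad s_K(G_r)^2\leq C\varepsilon^2/K ,
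\end{equation}
where $C$ depends only on $L$.
\end{lemma}

\begin{proof}
We may assume $s:=s_K(G_r)>0$. We condition on all $\xi_j$ with $j\notin I_r$. The conditional variance of $W_1x+b_1$ is at most $2^{-r\alpha}T$. With conditional probability at least $\frac34$, this vector therefore lies in a ball of radius $2(2^{-r\alpha}T)^{1/2}$. We apply Lemma \ref{lm-cover} to the remaining $L$ layers. On the same event, $f_{\uZ}(x)$ lies in a fixed union of $25^{LK}$ balls of radius
\[
\rho:=2\,(2^{-r\alpha}T)^{1/2}(T/K)^{L/2}.
\]

Conditionally, $y$ is a constant plus $G_r\xi$. Its projection onto the first $K$ left singular vectors of $G_r$ has density at most $(2\pi s^2)^{-K/2}$. A ball of radius $u$ in $\R^K$ has volume at most $(2\pi eu^2/K)^{K/2}$. Hence $y$ lies in a given ball of radius $u$ with conditional probability at most $(\sqrt e\,u/(s\sqrt K))^K$.

Put $t:=25^{-L}s\sqrt K/14$. If $t<\rho$, the first inequality in \eqref{eq-alt} holds. If $t\geq\rho$, we enlarge the radii of the $25^{LK}$ balls to $2t$. Their union contains $y$ with conditional probability at most $(2\sqrt e/14)^K\leq\frac14$. So $|f_{\uZ}(x)-y|\geq t$ with conditional probability at least $\frac12$. Averaging over the conditioning gives $\varepsilon^2\geq t^2/2$, which is the second inequality.
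\end{proof}

Fix $\uZ$ with $|\uZ|^2\leq T$. Split the singular value decomposition of $G_r$ as $G_r'+G_r''$, where $G_r'$ collects the terms satisfying the first inequality in \eqref{eq-alt}. Put $F_r:=G_r'\Sigma^{-1/2}$. On the coordinates in $I_r$, the operator $\Sigma^{-1/2}$ has norm at most $2^{(r+1)\alpha/2}$. Since $\sum_{K\leq2^r}1/K\leq r+1$, we get
\[
\sum_js_j(F_r)^{2/D}\leq C(r+1)T,\qquad\|G_r''\|_F^2\leq C(r+1)\varepsilon^2 .
\]
Let $r_0:=\lceil(D+N)\log_2T\rceil$ and $A:=\sum_{r<r_0}F_r$. For $0<p\leq1$, the map $A\mapsto\sum_js_j(A)^p$ is subadditive \cite{McC}. Hence $\sum_js_j(A)^{2/D}\leq Cr_0^2T$. Moreover,
\[
\|G-A\Sigma^{1/2}\|_F^2\leq Cr_0^2\varepsilon^2+\|G_>\|_F^2,\qquad G_>:=\sum_{r\geq r_0}G_r .
\]

To bound the last term, let $(\widetilde x,\widetilde y)$ be obtained from $(x,y)$ by resampling all $\xi_j$ with $j\geq2^{r_0}$. Then
\begin{align*}
2\|G_>\|_F^2=\E|y-\widetilde y|^2&\leq6\varepsilon^2+3\,\E|f_{\uZ}(x)-f_{\uZ}(\widetilde x)|^2\\
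&\leq6\varepsilon^2+3T^L\,\E|W_1(x-\widetilde x)|^2
\leq6\varepsilon^2+6T^D2^{-r_0\alpha}.
\end{align*}
The last term is at most $6T^{-N}$. Taking the infimum over $\uZ$ proves \eqref{eq-lin-2}.

Let $a^{lin}_L$ be defined by \eqref{eq-aL} with $\cA_L^{lin}$. The two inequalities give $a_L\geq a_L^{lin}\geq\min\{a_L,N\}$ for every $N$, so that $a_L=a_L^{lin}$.
\qed

\section{Proof of Theorem \ref{thm-power}}

Both laws are admissible. In case (2), this is because $y$ is a sum of independent centered subgaussian variables with square summable coefficients. Let $\tau:=\beta/\gamma-\beta>0$. We will show that
\begin{equation}\label{eq-A}
\cA_L(T)\asymp T^{-a}\quad\text{for }T\geq1,\qquad a:=\frac{D\beta}\tau=\frac{D\gamma}{1-\gamma}.
\end{equation}
Granting this, the critical norm for $0\leq\lambda\leq1$ satisfies $T\asymp\min\{n^{1/(a+D)},\lambda^{-1/(a+1)}\}$. Both sides of \eqref{eq-main} then agree, up to powers of $\log n$, with
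\[
T^{-a}\asymp n^{-a/(a+D)}+\lambda^{a/(a+1)}.
\]
Since $a/(a+D)=\gamma$ and $a/(a+1)=D\gamma/(1+L\gamma)$, this is \eqref{eq-power}.

In turn, \eqref{eq-A} follows from two statements, for all $r\geq0$:
\begin{itemize}
\item[(a)] Some network has $|\uZ|^2\leq C2^{r\tau/D}$ and test error at most $C2^{-r\beta}$.
\item[(b)] If $|\uZ|^2\leq T$ and $2^{r\tau}\geq C_0T^D$, with $C_0$ sufficiently large, then the test error $\varepsilon^2$ is at least $c\,2^{-r\beta}$.
\end{itemize}

\medskip\noindent{\em Case (1).}
Here $\tau=\alpha+qL-\beta$. The matrix $G_r$ has $K_r=2^{\lfloor qr\rfloor}$ nonzero rows, and their supports are disjoint. Hence it has $K_r$ nonzero singular values, all satisfying $s_j(G_r)^2\asymp2^{-r\beta}/K_r$.

Let $A=\sum_{m<r}G_m\Sigma^{-1/2}$. Then $\|G-A\Sigma^{1/2}\|_F^2\leq C2^{-r\beta}$, and by subadditivity,
\[
\sum_js_j(A)^{2/D}\leq C\sum_{m<r}K_m\Big(\frac{2^{m(\alpha-\beta)}}{K_m}\Big)^{1/D}\leq C\sum_{m<r}2^{m\tau/D}\leq C2^{r\tau/D}.
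\]
The network used for \eqref{eq-lin-1} now gives (a).

For (b), we apply Lemma \ref{lm-alt} with $K=K_r$. The first inequality in \eqref{eq-alt} would imply $2^{r\tau}\leq CT^D$, which is excluded for large $C_0$. The second gives $\varepsilon^2\geq c\,2^{-r\beta}$.

\medskip\noindent{\em Case (2).}
Here $\tau=\alpha+1-\beta$. Truncating the series for $y$ to $j<2^r$ leaves a mean square error of at most $C2^{-r\beta}$. With $(e_j)$ now denoting the standard basis of $\ell^2$, we have
\[
|\xi_j|=j^{\alpha/2}\big(\sigma(e_j\cdot x)+\sigma(-e_j\cdot x)\big).
\]
The constant term is a multiple of $\sigma(1)$. Splitting each coefficient evenly between the incoming and the outgoing weight, we write the truncated series as $A_2\sigma(A_1\bar x)$, with
\[
\|A_1\|_F^2=\|A_2\|_F^2\leq3\sum_{j<2^r}j^{(\alpha-1-\beta)/2}\leq C2^{r\tau/2}.
\]
We add $L-1$ hidden layers by means of $f=\sigma(f)-\sigma(-f)$. Then \eqref{eq-bal} gives (a).

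For (b), let $S:=\sum_{j\in I_r}(\xi_j^2-1)$, let $x_I$ be the part of $x$ supported on $I_r$, and set
\[
u(t):=\E f_{\uZ}\big(x+(t-1)x_I\big),\qquad t>0.
\]
Differentiating the Gaussian density of $tx_I$ gives $u'(1)=\E[f_{\uZ}(x)S]$. On the other hand, $u$ has Lipschitz constant at most $T^{L/2}\,\E|W_1x_I|\leq T^{D/2}2^{-r\alpha/2}$.

Since $\E[|\xi_j|(\xi_j^2-1)]=\sqrt{2/\pi}$, we have $\E[yS]\geq c\,2^{r(1-\beta)/2}$. Also, $\E S^2=2^{r+1}$. By Cauchy--Schwarz,
\[
2^{(r+1)/2}\,\varepsilon\;\geq\;\E\big[(y-f_{\uZ}(x))S\big]\;\geq\;c\,2^{r(1-\beta)/2}-T^{D/2}2^{-r\alpha/2}.
\]
If $2^{r\tau}\geq C_0T^D$ with $C_0$ large, the last term is at most half of the preceding one. This gives (b), and completes the proof.
\qed

\end{document}
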